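# How Far from s-ID? The Exact Order of Causal Ambiguity in a Sub-Population

Claude

*Autonomous unpublished manuscript*

## Abstract

The s-ID criterion of Abouei, Mokhtarian, and Kiyavash decides whether a causal effect in a sub-population is determined by observations from that sub-population. When the answer is no, it does not say how large the resulting ambiguity is. We determine the order of the worst-case ambiguity for every causal DAG over finite variables, all sets of treatments and outcomes, and any bounds in $[0,1]$ on the strengths of some or all edges. Up to a factor depending only on the number of variables, it equals a graph quantity computable in polynomial time. When all mechanisms are weak, the ambiguity decays exponentially in a sum of two graph distances, however strong the selection is. The order also depends on triangles that are irrelevant to identifiability. Finally, we give an explicit formula whose error has the optimal order, whether or not the effect is s-ID.

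## Introduction

Observational data are often collected from a sub-population whose membership depends on the variables under study. Membership is recorded by a binary variable $S$, so the available distribution is $P(\mathbf V\mid S=1)$. A natural target is $P_{\mathbf x}(\mathbf Y\mid S=1)$, the distribution of the outcomes $\mathbf Y$ among the units selected after the treatments $\mathbf X$ are set to $\mathbf x$.

**Identifiability in a sub-population.** Abouei, Mokhtarian, and Kiyavash (2024) call this effect *s-ID* if the causal graph and the available distribution determine it. They characterize the graphs in which this happens. In every other graph, two models can agree on the data and disagree on the effect.

**Degrees of non-identifiability.** We ask by how much the two models can disagree. An analyst who cannot rule out an edge may still be able to bound its strength, for instance by bounding an odds ratio. Given such bounds, some non-identifiable effects are determined to high accuracy and others are not. We call the largest possible disagreement the *ambiguity* of the effect.

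**An example.** Abouei et al. illustrate their criterion with a smoking ban $X$, a smoking rate $Z$, a cancer rate $Y$, and average age $W$. The edges are
$$W\to X\to Z\to Y,\qquad W\to Y.$$
They leave a further edge $W\to Z$ optional, because it has no bearing on identifiability. Suppose that all log odds ratios along these edges are at most $\epsilon$, and that selection is arbitrarily strong. Table 1 shows what our results give. The optional edge costs a full order of accuracy.

| Parent of $S$ | Edge $W\to Z$ | s-ID? | Ambiguity of $P_x(Y\mid S=1)$ | Ambiguity of $P_x(Y)$ |
|---|---|---|---|---|
| $W$ | either | yes | $0$ | $\Theta(\epsilon)$ |
| $Z$ | absent | no | $\Theta(\epsilon^3)$ | $\Theta(\epsilon)$ |
| $Z$ | present | no | $\Theta(\epsilon^2)$ | $\Theta(\epsilon)$ |

*Table 1: Ambiguity in the smoking example.*

We make three contributions.

- For a common bound $\epsilon$, we find the exact exponent of the ambiguity. Our constants do not depend on the size of the graph, the state spaces, or the selection rate (Theorem 1).
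- We find the order of the ambiguity when each edge has its own bound or none (Theorem 2). For finite variables, the s-ID criterion is the special case with no bounds.
- We give an algorithm that always returns a formula, with error of the optimal order (Algorithm 1 and Theorem 3). The method also settles the corresponding question for the whole population (Proposition 1).

## Preliminaries

Let $\mathcal G$ be a DAG over a set $\mathbf V$ of $n$ variables, each with finitely many values. The DAG $\mathcal G^s$ has an additional childless vertex $S$. We write $\mathit{Pa}$, $\mathit{Ch}$, and $\mathit{Anc}$ for parents, children, and ancestors in $\mathcal G^s$. Every vertex is its own ancestor. We fix a topological order with $S$ last, and disjoint nonempty sets $\mathbf X,\mathbf Y\subseteq\mathbf V$.

A *model* consists of positive mechanisms $p_V=P(V\mid \mathit{Pa}(V))$ and a positive selection probability $p_S=P(S=1\mid \mathit{Pa}(S))$. With $P^s=P(\cdot\mid S=1)$ and $P^s_{\mathbf x}=P_{\mathbf x}(\cdot\mid S=1)$, the truncated factorization gives
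$$P^s\propto p_S\prod_{V\in\mathbf V}p_V,\qquad P^s_{\mathbf x}\propto \frac{P^s}{\prod_{X\in\mathbf X}p_X}\bigg|_{\mathbf X=\mathbf x}.\tag{1}$$

Let $\mathbf X_1=\mathbf X\cap \mathit{Anc}(S)$ and $\mathbf X_2=\mathbf X\setminus\mathbf X_1$. Theorem 2 of Abouei, Mokhtarian, and Kiyavash (2024) states that $P^s_{\mathbf x}(\mathbf Y)$ is s-ID exactly when $\mathbf X_1=\varnothing$, or $\mathbf X_2\cup\{S\}$ d-separates $\mathbf X_1$ from $\mathbf Y$ after the edges out of $\mathbf X_1$ and into $\mathbf X_2$ are deleted. Our proofs do not use this theorem.

For a real function $f$ of the variables, define
$$\delta_Uf=\max|f(u,\cdot)-f(u',\cdot)|,$$
$$\delta_{UV}f=\max|f(u,v,\cdot)-f(u',v,\cdot)-f(u,v',\cdot)+f(u',v',\cdot)|,$$
where the maxima also run over the common values of the other arguments. Both are seminorms, and $\delta_{UV}f\le2\delta_Uf$. We write $[t]=\min(t,1)$, which is subadditive for $t\ge0$, and $\mathrm{TV}$ for total variation distance. An empty maximum is $0$ and an empty minimum is $\infty$.

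## The Approximate s-ID Problem

We first define edge strengths and ambiguity. We then determine the ambiguity for a common bound and for general bounds, and finish with the algorithm. The main text sketches the arguments, and Appendices B and C give complete proofs.

### Modeling Weak Edges

**Definition 1 (admissible model).** The *strength* of an edge $U\to V$ of $\mathcal G$ is $\delta_{UV}\log p_V$, its largest conditional log odds ratio. The strength of $U\to S$ is $\delta_U\log p_S$. Given a number $\varepsilon_{UV}\in[0,1]$ for each edge of $\mathcal G^s$, a model is *admissible* if every edge satisfies $[\text{strength}]\le\varepsilon_{UV}$.

Thus $\varepsilon_{UV}=1$ leaves an edge completely unrestricted. In a logistic mechanism with $0/1$ parents, the strengths are the absolute values of the coefficients. The log ratio of two distributions takes both a nonnegative and a nonpositive value, so every edge of an admissible model satisfies
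$$[\delta_U\log p_V]\le\varepsilon_{UV}.\tag{2}$$

### Problem Formulation: Definition of Ambiguity

**Definition 2 (ambiguity).** The *ambiguity* $\Delta$ is the supremum of
$$\mathrm{TV}\big(P^{\mathcal M_1}_{\mathbf x}(\mathbf Y\mid S=1),\,P^{\mathcal M_2}_{\mathbf x}(\mathbf Y\mid S=1)\big)$$
over all finite state spaces, values $\mathbf x$, and admissible models $\mathcal M_1,\mathcal M_2$ with the same $P^s(\mathbf V)$.

Every procedure based on $P^s$ has worst-case error at least $\Delta/2$, even with unlimited data.

Let $\mathcal H$ be $\mathcal G^s$ with the vertices of $\mathbf X$ deleted. An *entry edge* is an edge $Z\to X$ with $X\in\mathbf X$ and $Z\notin\mathbf X$.

**Definition 3 (connector).** A *connector* from $Z\in\mathbf V\setminus\mathbf X$ is a path in $\mathcal H$ from $Z$ to some $Y\in\mathbf Y$ with at most one collider. If there is a collider, the connector also includes a *tail*: a directed path in $\mathcal H$ from the collider to $S$ that meets the first path nowhere else. Either path may have length zero. A *head* is a vertex entered by an edge of the connector.

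### Order of the Ambiguity: Uniform Case

Suppose that every edge of $\mathcal G$ has the bound $\epsilon$ and that the edges into $S$ are unrestricted. Let $\ell(V)$ be the length of a shortest directed path from $V$ to $S$. Let $k(Z)$ be the least number of heads other than $S$ in a connector from $Z$. For an entry edge, put
$$\ell(Z,X)=\min\{\ell(C):\ C=X\text{ or }C\in\mathbf V\text{ is a common child of }Z\text{ and }X\},$$
and define
$$\kappa=\min_{\text{entry edges }Z\to X}\big(\ell(Z,X)+k(Z)\big).$$

**Theorem 1.** *Let all degrees of $\mathcal G$ be at most $d\ge1$, and let $0<\epsilon\le1/(8d^2)$. Then*
$$\frac1{200}\Big(\frac{\epsilon}{10}\Big)^{\kappa}\ \le\ \Delta\ \le\ 500\,d^3\,|\mathbf X|\,|\mathbf Y|\,(4d^2\epsilon)^{\kappa}.$$
*Both bounds are zero when $\kappa=\infty$. The vertex $S$ may have any number of parents.*

*Sketch of proof.* By (1), two models with the same $P^s$ can disagree on the effect only through their treatment mechanisms. Any difference between these mechanisms must be hidden by selection. Eliminating variables backwards from $S$ shows that this difference depends on the parent $Z$ only at order $\epsilon^{\ell(Z,X)}$. A percolation argument shows that transmission from $Z$ to $\mathbf Y$ costs a further factor $\epsilon^{k(Z)}$. The lower bound comes from the construction for Theorem 2. ∎

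In the smoking example with $Z\to S$, the only entry edge is $W\to X$, and $k(W)=1$. Without the optional edge, $\ell(W,X)=2$. With it, $Z$ is a common child of $W$ and $X$, and $\ell(W,X)=1$.

**Remark 1.** Non-identifiability can be proved by passing to a minimal non-identifiable subgraph, but such subgraphs do not determine the ambiguity. The chain $Y\to X\to C\to S$ has $\kappa=2$. Adding $Y\to C$ gives $\kappa=1$, although the chain remains the only edge-minimal subgraph in which the effect is not s-ID.

### Order of the Ambiguity: General Case

Now let the bounds be arbitrary. Set $a_S=1$ and
$$a_V=\max_{C\in \mathit{Ch}(V)}\varepsilon_{VC}\,a_C.\tag{3}$$
Define $m_{UV}$ for all pairs of distinct vertices, and $b_{UV}$ for edges $U\to V$, by
$$\begin{aligned}m_{UV}&=\max_{C\in \mathit{Ch}(U)\cap \mathit{Ch}(V)}\max\big\{\min(\varepsilon_{UC},\varepsilon_{VC})\,a_C,\ \ \varepsilon_{UC}\,b_{VC},\ \ \varepsilon_{VC}\,b_{UC}\big\},\\ b_{UV}&=\min(\varepsilon_{UV},m_{UV}).\end{aligned}\tag{4}$$
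These recursions run in reverse topological order, and $b_{US}=0$. Informally, $a_V$ measures how much of the mechanism of $V$ selection can hide. The number $m_{UV}$ measures how much association it can hide between $U$ and $V$, and $b_{UV}$ is the part that their edge can carry.

The *weight* $w(F)$ of an edge set $F$ is a product over the vertices that $F$ enters. Each such vertex contributes the smallest bound among the edges of $F$ entering it. Define
$$\alpha_{UV}=\max(\varepsilon_{UV}a_V,\ b_{UV}),\qquad \beta_Z=\max_{F\text{ connector from }Z}w(F),\qquad R=\max_{\text{entry edges }Z\to X}\alpha_{ZX}\beta_Z.$$

**Theorem 2.** *There is a constant $c_n$, depending only on $n$, such that for every $\mathcal G^s$, $\mathbf X$, $\mathbf Y$ and all bounds $\varepsilon$,*
$$\tfrac12\,10^{-2n}R\ \le\ \Delta\ \le\ c_nR.$$
*The lower bound needs only variables with at most four values, and models that also agree on $P(S=1)$. The number $R$ is computable in polynomial time.*

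*Sketch of proof.* *Upper bound.* This follows from Theorem 3 below.

*Lower bound.* Unrolling (3) and (4) gives a route towards $S$, which starts with a possibly empty strip of triangles and continues as a directed path. We give each variable two bits. The first bits carry a perturbation along the route, and selection cancels it exactly. The second bits correlate $Z$ with an outcome along a connector. An extremal choice of entry edge prevents the other treatments from cancelling the effect. ∎

With no restrictions, $R\in\{0,1\}$. It equals $1$ exactly when some entry edge $Z\to X$ has $X\in \mathit{Anc}(S)$ and a connector from $Z$. This is the form that failure of the s-ID criterion takes once an active path is reduced to at most one collider.

Long strips of triangles can matter. Take an unrestricted path $X\to C_1\to\dots\to C_j$. Add the edge $C_j\to S$, and edges from $Y$ to each of $X,C_1,\dots,C_j,S$, all with bound $\epsilon$. Then $R=\epsilon$. Deleting any one of the edges $Y\to C_i$ or $Y\to S$ gives $R=\epsilon^2$.

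### An Order-Optimal Algorithm for Approximate s-ID

Fix a reference value $0$ for each variable. For $K\subseteq\mathbf V$, the $K$-interaction of a function $f$ is
$$I_Kf(\mathbf v)=\sum_{T\subseteq K}(-1)^{|K\setminus T|}f(\mathbf v_T,\mathbf 0),$$
so that $f=\sum_KI_Kf$. For $|K|\ge2$, let $m(K)$ be the minimum of $m_{UU'}$ over distinct $U,U'\in K$. A set $K=\{V\}\cup T$ with $T\subseteq \mathit{Pa}(V)$ is *trusted for $V$* if
$$T=\varnothing\qquad\text{or}\qquad m(K)<\min_{U\in T}\varepsilon_{UV}.$$
The algorithm reads trusted interactions from the data. It discards the others, since their contamination could be as large as the interactions themselves.

**Algorithm 1.** *Input:* $\mathcal G^s,\varepsilon,\mathbf x,\mathbf Y,P^s(\mathbf V)$.

1. Compute $a$, $m$, and $b$ from (3) and (4).
2. For each $V\in\mathbf V$ in reverse topological order, set
$$\lambda_V=\sum_{K\text{ trusted for }V}I_K\Big(\log P^s-\sum_{C\in\mathbf V\text{ after }V}\log\hat p_C\Big),\qquad \hat p_V=\frac{e^{\lambda_V}}{\sum_v e^{\lambda_V}}.$$
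3. Return the distribution
$$\hat P(\mathbf Y)\propto\sum_{\mathbf V\setminus(\mathbf X\cup\mathbf Y)}\frac{P^s(\mathbf V)}{\prod_{X\in\mathbf X}\hat p_X}\bigg|_{\mathbf X=\mathbf x}.$$

**Theorem 3.** *In every admissible model, $\mathrm{TV}(\hat P(\mathbf Y),P^s_{\mathbf x}(\mathbf Y))\le c_nR/2$, where $c_n$ depends only on $n$.*

*Sketch of proof.* Backward induction controls the first and second differences of $\log(\hat p_V/p_V)$. The terms created by normalizing $\hat p_V$ are those in (3) and (4). Percolation then transfers the errors in the treatment mechanisms to $\mathbf Y$. ∎

In particular, the output is exact whenever $\Delta=0$. Appendix A gives a graph in which it has smaller order of error than both conditioning and parent adjustment.

The same tools apply to the whole population. Let $\pi(U,V)$ be the largest weight of a directed path from $U$ to $V$ in $\mathcal H$, with $\pi(V,V)=1$.

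**Proposition 1.** *If the target in Definition 2 is replaced by $P_{\mathbf x}(\mathbf Y)$, then Theorem 2 holds with $R$ replaced by*
$$R^{\mathrm{pop}}=\max_{V\in\mathbf V\setminus\mathbf X,\ Y\in\mathbf Y}a_V\,\pi(V,Y).$$

The triangle recursion (4) does not appear here. It is specific to the sub-population target.

## Related Work

### Identification under Selection

The closest work is Abouei, Mokhtarian, and Kiyavash (2024). We take from it the target, the reduction to one collider, and the graphs of Table 1 and Appendix A. Abouei, Mokhtarian, Kiyavash, and Grossglauser (2024) give a sound algorithm with latent variables, and Chen and Mooij (2026) give a complete one for ancestral graphs. Bareinboim and Tian (2015) characterize the recoverability of population effects in fully observed DAGs. Evans and Didelez (2015) obtain generic identification from marginal constraints, and Qiu et al. (2026) obtain identification from distributional assumptions. These works concern exact identification.

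### Sensitivity Analysis and Approximate Identification

Greenland (2003) and Ding and Miratrix (2015) show that collider bias is often small in particular diagrams. Smith and VanderWeele (2019) bound the selection bias of a risk ratio using a few strength parameters. These bounds concern a given estimator, whereas $\Delta$ limits all estimators. Cinelli et al. (2019) treat general linear models. Li et al. (2023) study identification up to a prescribed error, and Jiang, Wei, and Kocaoglu (2023) do so under weak confounding. Schulman and Srivastava (2016) and Gordon et al. (2021) study the stability of identifying formulas. We know of no earlier matching bounds for selection in arbitrary DAGs.

### Decay of Dependence in Networks

Evans and Schulman (1999) and Polyanskiy and Wu (2017) bound information flow in directed networks by path sums and percolation. Lemma 3 combines this viewpoint with the exchange of two independent copies used by van den Berg (1993). Lemma 1(a) is a crude form of the contraction inequality of Birkhoff (1957). The expansion into interactions is the one used by Besag (1974).

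## Conclusion and Future Work

We determined the order of the ambiguity of a sub-population effect in every fully observed DAG, and gave a formula that attains it. The results are worst-case over admissible models, so a particular observed distribution may leave less ambiguity. We have not optimized the constants, and $c_n$ may grow quickly with $n$. Sharp constants, the order when all variables must be binary, and finite-sample guarantees remain open.

# Appendix

## A. Additional Example

Consider the graph with edges $Z\to X\to Y\to W\to S$ and $Z\to W$, in the uniform case. Here $\ell(Z,X)=3$ and $k(Z)=1$, so $\Delta=\Theta(\epsilon^4)$. All interactions are trusted, and Algorithm 1 returns
$$\hat P(y)\propto\sum_z\frac{P^s(z,x,y)}{\hat p_X(x\mid z)},\qquad \hat p_X(x\mid z)\propto\frac{P^s(z,x,Y=0)}{P^s(Y=0\mid x,Z=0)},$$
where $0$ denotes the reference value. Its error is $O(\epsilon^4)$.

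The usual formulas do worse. Take $\pm1$ variables, $\gamma=\epsilon/10$, $\theta=\gamma/2$, $p_W=(1+\gamma wzy)/2$, and $p_S=(2+w)/4$. Unspecified mechanisms are uniform.

- If $p_X=(1+\gamma xz)/2$, the target mean of $Y$ at $x=1$ is $0$. Conditioning on $X=1$ gives $\gamma\theta$, an error of order $\epsilon^2$.
- If instead $p_Y=(1+\gamma xy)/2$, the target mean is $\gamma$. Adjusting for $Z$ gives $\gamma(1-\theta^2)/(1-\gamma^2\theta^2)$, an error of order $\epsilon^3$.

## B. Preliminary Lemmas

**Lemma 1.** *Let $p(c\mid\mathbf u)$ be a positive mechanism for a variable $C$, let $f(c,\mathbf u)$ be real, and let $N(\mathbf u)=\log\sum_cp\,e^f$. Put*
$$g=[\delta_Cf],\qquad g_U=[\delta_{UC}f],\qquad e_U=[\delta_{UC}\log p].$$
*For distinct coordinates $U,V$ of $\mathbf u$:*

*(a) $[\delta_UN]\le[\delta_Uf]+e_Ug$.*

*(b) $[\delta_U(f-N)]\le2g_U+e_Ug$.*

*(c) $[\delta_{UV}N]\le[\delta_{UV}f]+4\big(\min(e_U,e_V)\,g+e_Ug_V+e_Vg_U+g_Ug_V\big)$.*

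*Proof.* Write $\psi=\log p$ and $\Phi(\xi)=\log\sum_ce^{\xi(c)}$. Let $\operatorname{osc}$ denote maximum minus minimum over $c$. If $\xi$ depends smoothly on parameters $s,t$, then
$$\partial_s\partial_t\Phi(\xi)=\mathbb E[\xi_{st}]+\operatorname{Cov}(\xi_s,\xi_t)\tag{5}$$
under the distribution proportional to $e^\xi$. A covariance is at most the product of the oscillations in absolute value.

(a) Changing $u$ in $f$ alone changes $N$ by at most $\delta_Uf$. Changing it in $p$ alone replaces $\psi$ by $\psi+\eta$, where $\max|\eta|\le\operatorname{osc}\eta\le\delta_{UC}\psi$. Since $\Phi(\psi)=\Phi(\psi+\eta)=0$, this changes $N$ by
$$Q=\Phi(\psi+\eta+f)-\Phi(\psi+f)-\Phi(\psi+\eta)+\Phi(\psi).$$
Directly, $|Q|\le\operatorname{osc}f$ and $|Q|\le\operatorname{osc}\eta$. Integrating (5) for $\xi=\psi+s\eta+tf$ gives $|Q|\le\operatorname{osc}\eta\cdot\operatorname{osc}f$. Together, these three bounds give $[|Q|]\le e_Ug$.

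(b) Fix a value $c_0$, and subtract $f(c_0,\mathbf u)$ from $f$ and $N$ to obtain $\tilde f$ and $\tilde N$. Then $[\delta_U\tilde f]\le g_U$, and (a) gives
$$[\delta_U\tilde N]\le g_U+e_Ug.\tag{6}$$
The claim follows because $f-N=\tilde f-\tilde N$.

(c) By (6) for $V$,
$$[\delta_{UV}N]\le[\delta_{UV}f]+2(g_V+e_Vg).$$
This implies (c) if $e_U=1$ or $g_U=1$. By symmetry, we may assume that $e_U,e_V,g_U,g_V<1$, so that none of them is truncated.

Fix two values of $U$, two values of $V$, and the remaining coordinates. Interpolate $\psi$ and $f$ bilinearly over $(s,t)\in[0,1]^2$. At the corners, $N=\Phi(\psi+f)-\Phi(\psi)$. Let unprimed expectations refer to weights $e^\psi$ and primed ones to $e^{\psi+f}$. These two distributions are within total variation $g$, since their ratio is at least $e^{-\operatorname{osc}f}$. By (5), the mixed derivative of $\Phi(\psi+f)-\Phi(\psi)$ is
$$\mathbb E'f_{st}+(\mathbb E'-\mathbb E)\psi_{st}+(\operatorname{Cov}'-\operatorname{Cov})(\psi_s,\psi_t)+\operatorname{Cov}'(\psi_s,f_t)+\operatorname{Cov}'(f_s,\psi_t)+\operatorname{Cov}'(f_s,f_t).$$
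In absolute value, the six terms are at most
$$\delta_{UV}f,\quad 2\min(e_U,e_V)g,\quad 2e_Ue_Vg,\quad e_Ug_V,\quad g_Ue_V,\quad g_Ug_V.$$
For the third bound, write the covariance as half the expected product of differences between two independent draws. The two laws of this pair of draws are within total variation $2g$. Integrating over the square proves (c). ∎

For an edge set $F$ of $\mathcal H$, write $U\sim V$ if $U$ and $V$ have a common ancestor using only edges of $F$.

**Lemma 2.** *Let $Z\in\mathbf V\setminus\mathbf X$. An edge set $F$ contains a connector from $Z$ if and only if $Z\sim Y$ or $Z\sim S\sim Y$ for some $Y\in\mathbf Y$. Moreover, every edge $Z\to Z'$ of $\mathcal H$ with $Z'\ne S$ satisfies*
$$\beta_{Z'}\ge\varepsilon_{ZZ'}\beta_Z.\tag{7}$$

*Proof.* A connector without a collider gives $Z\sim Y$, and one with a collider gives $Z\sim S\sim Y$.

If $Z\sim Y$, directed paths from their latest common ancestor form a connector. Otherwise, suppose that $Z\sim S\sim Y$. Let $T$ be the latest common ancestor of $Z,S$, and $T'$ that of $Y,S$. Choose directed paths $A$ from $T$ to $Z$, $B$ from $T$ to $S$, $A'$ from $T'$ to $Y$, and $B'$ from $T'$ to $S$. Then $A\cap B=\{T\}$ and $A'\cap B'=\{T'\}$. Since $Z\not\sim Y$, the path $A$ misses $A'\cup B'$, and $A'$ misses $B$. Let $W$ be the earliest vertex of $B\cap B'$. The paths $A,A',B$ and the part of $B'$ up to $W$ form a connector with collider $W$.

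Deleting edges cannot decrease $w$, and $w(F\cup F')\ge w(F)w(F')$. To obtain (7), add $Z\to Z'$ to an optimal connector from $Z$ and apply the first assertion to $Z'$. ∎

**Lemma 3.** *Let $\mu=P^s_{\mathbf x}$ in an admissible model. Let $\mu'\propto\mu\prod_{X\in\mathbf X}\phi_X$, where $\phi_X$ is a positive function of $\mathit{Pa}(X)\setminus\mathbf X$. With $d_V=|\mathit{Pa}(V)|$,*
$$\mathrm{TV}(\mu(\mathbf Y),\mu'(\mathbf Y))\le\sum_{Z\to X}d_X\,[\delta_Z\log\phi_X]\ \sum_{F}\ \prod_{V\text{ head of }F}\Big[2d_V\min_{(U\to V)\in F}\varepsilon_{UV}\Big].$$
*The sums run over entry edges $Z\to X$ and connectors $F$ from $Z$.*

*Proof.* Attach each $X\in\mathbf X$ to $\mathcal H$ as a childless vertex, using its entry edges. Give the edge $Z\to X$ the bound $[\delta_Z\log\phi_X]$. For $V$ in $\mathcal H$, let $\phi_V$ be $p_V$ with $\mathbf X=\mathbf x$ substituted.

*Levels.* For each vertex $V$, list its parents $U_1,\dots,U_k$ in this graph by nonincreasing bounds $\eta_1\ge\dots\ge\eta_k$. Let $\phi_V^{(j)}$ be the minimum of $\phi_V$ over $u_{j+1},\dots,u_k$, and set $\phi_V^{(-1)}=0$. The functions
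$$\phi_{V,j}=\phi_V^{(j)}-\phi_V^{(j-1)},\qquad 0\le j\le k,$$
are nonnegative and sum to $\phi_V$. The function $\phi_{V,j}$ involves no parent after $U_j$. By (2),
$$\sum_{j\ge i}\frac{\phi_{V,j}}{\phi_V}=1-\frac{\phi_V^{(i-1)}}{\phi_V}\le d_V\eta_i.\tag{8}$$
Indeed, this is trivial if $\eta_i=1$, and otherwise $\phi_V^{(i-1)}\ge e^{-d_V\eta_i}\phi_V$.

Draw values and levels $(\mathbf v,\mathbf j)$ with probability proportional to $\prod_{V\in\mathcal H}\phi_{V,j_V}$, and put $j_X=0$ for $X\in\mathbf X$. Independently draw $(\mathbf v',\mathbf j')$ in the same way, but including the factors and levels of $\mathbf X$. Then $\mathbf v$ has law $\mu$ and $\mathbf v'$ has law $\mu'$.

Call $U_i\to V$ *open* if $i\le\max(j_V,j'_V)$. Given $\mathbf v,\mathbf v'$, all levels are independent. By (8), the right side of the lemma therefore bounds the probability that some entry edge $Z\to X$ and some connector from $Z$ are both open.

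*Exchange.* For the rest of the proof, take ancestors along open edges. Let $\mathbf B=\mathit{Anc}(\mathbf X\cup\mathbf Y\cup\{S\})$. Let $\mathbf A=\mathit{Anc}(\mathbf Y)$ if this set misses $\mathit{Anc}(S)$, and $\mathbf A=\mathit{Anc}(\mathbf Y)\cup \mathit{Anc}(S)$ otherwise. Call the outcome *good* if $\mathbf A$ misses $\mathit{Anc}(\mathbf X)$. If it is not good, Lemma 2 gives an open entry edge with an open connector.

The *record* of an outcome consists of $\mathbf B$ and both copies of the values and levels on $\mathbf B$. Every outcome that agrees with a record on $\mathbf B$ has that record. The factors of vertices in $\mathbf B$ involve only recorded values. The other vertices carry normalized mechanisms, which sum to one over their levels and values. Hence the probability of a record is a fixed constant times the product of its factors.

In a good record, both $\mathbf A$ and $\mathbf B\setminus\mathbf A$ are closed under open parents, and $\mathbf A$ contains no treatment. Exchange the two copies on $\mathbf A$. This involution preserves the open edges into $\mathbf B$, goodness, and probability. It also exchanges $\mathbf v_{\mathbf Y}$ with $\mathbf v'_{\mathbf Y}$. The two therefore have the same law on the good event, which proves the lemma. ∎

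**Lemma 4.** *We have $m_{UV}\le\min(a_U,a_V)$ for every pair, and $\alpha_{UV}\le a_U$ for every edge. In the uniform case, $R=\epsilon^\kappa$.*

*Proof.* Use backward induction on the later vertex of the pair. The first two terms in (4) are at most $\varepsilon_{UC}a_C\le a_U$, and the third is at most $b_{UC}\le a_U$. Symmetry gives the bound by $a_V$. The bound on $\alpha$ then follows from (3).

In the uniform case, $a_V=\epsilon^{\ell(V)-1}$ for $V\in\mathbf V$, and $\beta_Z=\epsilon^{k(Z)}$. A common child $C\ne S$ contributes $\epsilon a_C=\epsilon^{\ell(C)}$ to $m_{ZX}$. If $S$ is a common child, then $\ell(X)=1$ and $b_{ZX}=\epsilon$. In all cases, $\alpha_{ZX}=\epsilon^{\ell(Z,X)}$. ∎

## C. Proofs of Main Results

Theorem 1 uses the lower-bound construction for Theorem 2. Theorem 2 uses Theorem 3, which uses only Appendix B.

### C.1 Proof of Theorem 1

**Upper bound.** Let $p$ and $q$ be admissible models with the same $P^s$. Put $\rho_V=\log(q_V/p_V)$, and let $H_t$ be the sum of $\rho_V$ over the first $t$ variables. By (1), $H_n$ depends only on $\mathit{Pa}(S)$. If $C$ is the $t$-th variable, then
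$$H_{t-1}=\log\sum_cp_C\,e^{H_t}.$$
Thus Lemma 1 applies at each step, with $f=H_t$ and $g=\sigma_C:=[\delta_C\rho_C]$. For parents $U$ of $C$, we have $e_U\le\epsilon$ and $g_U\le\min(2\epsilon,2\sigma_C)$. For other $U$, both vanish.

If $V\notin \mathit{Pa}(S)$, repeated use of Lemma 1(a) gives $\sigma_V\le\epsilon\sum_{C\in \mathit{Ch}(V)}\sigma_C$. Since always $\sigma_V\le1$, backward induction yields
$$\sigma_V\le(d\epsilon)^{\ell(V)-1}.$$

Let $Z\to X$ be an entry edge. If $X\notin \mathit{Pa}(S)$, then $\delta_{ZX}H_n=0$. As the variables after $X$ are eliminated, $\delta_{ZX}H_t$ changes only at common children $C$ of $Z$ and $X$. By Lemma 1(c), its truncation increases there by at most $36\epsilon\sigma_C$. Therefore
$$[\delta_{ZX}\rho_X]\le36(d\epsilon)^{\ell(Z,X)}.$$
This also holds if $X\in \mathit{Pa}(S)$, since then $\ell(Z,X)=1$ and $\delta_{ZX}\rho_X\le2\epsilon$. Lemma 1(b) now gives
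$$[\delta_Z\rho_X]\le73(d\epsilon)^{\ell(Z,X)}.$$

Next we count connectors from $Z$ to a given $Y$ with $k$ heads other than $S$.

- Without a collider, the connector is a walk of length $k$ from $Z$. There are at most $d^k$ of these.
- With collider $S$, it is specified by walks in $\mathcal G$ from $Z$ and from $Y$ of total length $k$. There are at most $(k+1)d^k$ of these.
- With another collider, it is specified by walks in $\mathcal G$ from $Z$ and from that collider, of total length $k+1$. The first walk has length at least two and determines the collider. There are at most $kd^{k+1}$ of these.

The total is at most $3d(2d)^k$. By (1), Lemma 3 applies with $\phi_X=e^{-\rho_X}$. There are at most $d|\mathbf X|$ entry edges, so
$$\Delta\le\sum_{Z\to X}73d\,(d\epsilon)^{\ell(Z,X)}\cdot3d\,|\mathbf Y|\sum_{k\ge k(Z)}(4d^2\epsilon)^k\le438\,d^3|\mathbf X||\mathbf Y|(4d^2\epsilon)^\kappa.$$

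**Lower bound.** Assume $\kappa<\infty$, and use the construction in C.2, with $r$ ladder steps and $t$ connector heads. Every step or head other than $S$ contributes a factor at most $\epsilon$. By Lemma 4, $\epsilon^\kappa=R\le\epsilon^{r+t-2}$, so $r+t\le\kappa+2$. Inequality (10) gives the claim. ∎

### C.2 Proof of Theorem 2

**Upper bound.** Models with the same $P^s$ give the same output in Algorithm 1. Apply Theorem 3 and the triangle inequality.

**Computation.** Recursions (3) and (4), and the path weights $\pi$, are polynomial-time dynamic programs. Put $\tau(U,V)=\max_T\pi(T,U)\pi(T,V)$. Then $\beta_Z$ is the largest of the numbers
$$\tau(Z,Y)\qquad\text{and}\qquad\tau(Z,U)\,\min(\varepsilon_{UW},\varepsilon_{U'W})\,\pi(W,S)\,\tau(U',Y),$$
over $Y\in\mathbf Y$ and $U\to W\leftarrow U'$ in $\mathcal H$. Indeed, the weight of every connector is at most one of these numbers. Conversely, the edges realizing a positive number in this list contain a connector of at least that weight, by Lemma 2 and the properties of $w$ noted in its proof.

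**Lower bound.** Assume $R>0$.

*Choosing a ladder.* An entry edge is of *type A* if $\varepsilon_{ZX}a_X\beta_Z=R$, and of *type B* if $b_{ZX}\beta_Z=R$. Choose one of type A if possible. Otherwise, choose one of type B with $X$ as late as possible.

Following maximizers in (3) and (4) gives a *ladder*. It consists of sets $K_0,\dots,K_r=\{S\}$ and positive values $\nu_0,\dots,\nu_r=1$ such that, for $1\le i\le r$,
$$K_i=(K_{i-1}\setminus D_i)\cup\{C_i\},\qquad\varnothing\ne D_i\subseteq K_{i-1}\subseteq \mathit{Pa}(C_i),\qquad\nu_{i-1}\le\nu_i\min_{U\in D_i}\varepsilon_{UC_i}.\tag{9}$$
In type A, it starts with $K_0=\{Z\}$, $K_1=\{X\}$, and $\nu_0=\varepsilon_{ZX}a_X$. In type B, it starts with $K_0=\{Z,X\}$ and $\nu_0=b_{ZX}$. For $i\ge1$, the set $K_i$ is either a vertex $V$ with $\nu_i=a_V$, or the ends of an edge $U\to V$ with $\nu_i=b_{UV}$. The $C_i$ are distinct proper descendants of $Z$, so $r\le n$. In both types, $\nu_0\beta_Z=R$.

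**Claim.** *In type B, no $C_i$ is a treatment.*

Put $Z_0=Z$. Let $Z_j=C_j$ if $Z_{j-1}\in D_j$, and $Z_j=Z_{j-1}$ otherwise, so that $Z_j\in K_j$. Suppose that $X'=C_i$ is the first treatment among the $C_j$. By (7) and (9), the product $\nu_j\beta_{Z_j}$ is nondecreasing for $j<i$. With $Z'=Z_{i-1}$, we obtain an entry edge $Z'\to X'$ satisfying $\nu_{i-1}\beta_{Z'}\ge R$.

If $Z'\in D_i$, then $\nu_{i-1}\le\varepsilon_{Z'X'}\nu_i\le\varepsilon_{Z'X'}a_{X'}$ by Lemma 4, so this edge is of type A. Otherwise, $K_i=\{Z',X'\}$ and $b_{Z'X'}=\nu_i\ge\nu_{i-1}$, so it is of type B with $X'$ later than $X$. Both cases contradict our choice. This proves the claim.

*Constructing $\mathcal M_1$.* Fix a connector $F$ from $Z$ to some $Y\in\mathbf Y$ of weight $\beta_Z$. Let $t\le n$ be its number of heads.

Each variable $V\ne Z$ consists of two signs $\dot v,\bar v\in\{\pm1\}$, drawn independently given its parents. The variable $Z$ is a single sign $z=\dot z=\bar z$, generated by the rule for barred signs. A sign $\xi$ *copies* a product of signs $\chi$ *at rate* $\gamma$ if its conditional probability is $(1+\gamma\xi\chi)/2$. Signs with no stated rule are uniform.

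For each head $V$ of $F$, let $\gamma_V$ be one tenth of its contribution to $w(F)$. Let $\chi_V$ be the product of the barred signs of its parents in $F$. If $V\ne S$, let $\bar v$ copy $\chi_V$ at rate $\gamma_V$. Set $p_S=(1+\gamma_S\chi_S)/4$ if $S$ is a head, and $p_S=1/4$ otherwise.

Put $\theta_i=10^{i-r}\nu_i$. For $1\le i<r$, let $\dot c_i$ copy $\prod_{U\in D_i}\dot u$ at rate $\theta_{i-1}/\theta_i$. Define
$$h_i=1+\theta_i\prod_{U\in K_i}\dot u,\qquad0\le i<r.$$
By (9), averaging $h_i$ over the mechanism of $\dot c_i$ gives $h_{i-1}$.

*Constructing $\mathcal M_2$.* Multiply the mechanism of $\dot c_i$ by $h_i/h_{i-1}$ for $1\le i<r$. It remains normalized. Multiply $p_S$ by $1/h_{r-1}$, which keeps it below one. The product of these changes is $1/h_0$. We compensate for it as follows.

- In type B, multiply the uniform mechanism of $\dot x$ by $h_0=1+\theta_0z\dot x$.
- In type A, we have $h_0=1+\theta_0z$. The ancestors of $Z$ in $F$ form a path $T_k\to\dots\to T_0=Z$. Put $f_j=\mathbb E^{\mathcal M_1}[h_0\mid\bar t_j]$, with the expectation taken before selection, and $f_{k+1}=\mathbb E^{\mathcal M_1}[h_0]=1$. Multiply the mechanism of $\bar t_j$ by $f_j/f_{j+1}$ for $0\le j\le k$.

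In both types, these mechanisms remain normalized and the compensating factors multiply to $h_0$. Hence the two models have the same $P(\mathbf V,S=1)$.

*Admissibility.* Up to constants, all mechanisms are products of factors $(1+\gamma\chi)^{\pm1}$ with $\gamma\le1/10$. Such a factor adds at most $4\operatorname{artanh}\gamma\le5\gamma$ to a strength. For $V\neq S$, it affects the edge $U\to V$ only if it belongs to the mechanism of $V$ and involves both $U$ and $V$. In particular, the factors $f_j$ affect no strength.

Each edge $U\to V$ is affected by at most one connector factor and at most one ladder factor, each with $\gamma\le\varepsilon_{UV}/10$. For the copying rates along the ladder and for $h_{r-1}$ in $p_S$, this follows from (9). For $h_i$ on an edge $K_i=\{U,V\}$, it follows from $\theta_i\le b_{UV}/10$. Both models are therefore admissible.

*Comparing the effects.* Set all signs of $\mathbf X$ to $+1$, and let $\mu_1,\mu_2$ be the two selected interventional distributions. Under $\mu_1$, the law of the barred signs is proportional to the product of the connector factors.

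If there is a collider, sum out it and its tail. This leaves a factor $1+\gamma\bar u\bar u'$ between its two parents, where $\gamma$ is the product of the rates from the collider to $S$. The remaining signs on the path form a symmetric binary Markov chain. Thus
$$\mathbb E_{\mu_1}z=\mathbb E_{\mu_1}\bar y=0,\qquad\mathbb E_{\mu_1}[z\bar y]=\prod_{V\text{ head of }F}\gamma_V=10^{-t}\beta_Z.$$

By (1), the ratio $\mu_2/\mu_1$ is proportional to the reciprocal of the changes made to the treatment mechanisms.

- In type B, the Claim shows that this is $1/(1+\theta_0z)$, which is proportional to $1-\theta_0z$.
- In type A, it is $1+\theta_0z$ times a function of $\dot c_2,\dots,\dot c_{r-1}$. Under $\mu_1$, these signs are independent of the barred signs, because $\dot c_1=\dot x$ is fixed and $p_S$ ignores them.

In both types, $|\mathbb E_{\mu_2}\bar y|=\theta_0\,10^{-t}\beta_Z$. Consequently,
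$$\Delta\ge\tfrac12\,10^{-r-t}R.\tag{10}$$
Since $r+t\le2n$, the theorem follows. ∎

### C.3 Proof of Theorem 3

Write $\lesssim$ for an inequality up to a factor depending only on $n$, and $\|\cdot\|$ for the maximum norm. The function $I_Kf$ depends only on the variables in $K$. Grouping its terms in pairs or in fours gives, for distinct $U,U'\in K$,
$$\|I_Kf\|\lesssim\delta_Uf,\qquad\|I_Kf\|\lesssim\delta_{UU'}f.\tag{11}$$
The first inequality also holds for $K=\{U\}$.

Put $\rho_V=\log(\hat p_V/p_V)$ for $V\in\mathbf V$, and $\rho_S=-\log p_S$. We prove by backward induction on $V$ that
$$[\delta_U\rho_V]\lesssim\alpha_{UV},\qquad[\delta_{UU'}\rho_V]\lesssim m_{UU'},\tag{12}$$
for every parent $U$ and every pair of distinct parents $U,U'$ of $V$. For $V=S$, this follows from admissibility and $\min(\varepsilon_{US},\varepsilon_{U'S})\le m_{UU'}$.

Let $V\in\mathbf V$, and let $K=\{V\}\cup T$ range over $T\subseteq \mathit{Pa}(V)$. We have
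$$\sum_KI_K\log p_V=\log p_V-\log p_V(0\mid\cdot).$$
Hence $\hat p_V\propto p_Ve^f$, where $f=\lambda_V-\sum_KI_K\log p_V$. The mechanisms before $V$ do not involve $V$. By (1), it follows that $f=\sum_Kf_K$, with
$$f_K=\begin{cases}-\sum_{C:\,K\subseteq \mathit{Pa}(C)}I_K\rho_C&\text{if $K$ is trusted},\\[2pt] -I_K\log p_V&\text{otherwise}.\end{cases}$$
The sum includes $C=S$ when $K\subseteq \mathit{Pa}(S)$.

The induction hypothesis, (11), and Lemma 4 give $[\|f_{\{V\}}\|]\lesssim a_V$. For $T\ne\varnothing$, a trusted set has $[\|f_K\|]\lesssim m(K)$ by induction. An untrusted set has $[\|f_K\|]\lesssim\min_{U\in T}\varepsilon_{UV}$ by admissibility. The definition of trust selects the smaller bound, so in both cases
$$[\|f_K\|]\lesssim\min\Big(m(K),\ \min_{U\in T}\varepsilon_{UV}\Big).$$
Summing over the sets that contain the relevant variables, and using Lemma 4, we obtain
$$[\delta_Vf]\lesssim a_V,\qquad[\delta_{UV}f]\lesssim b_{UV},\qquad[\delta_{UU'}f]\lesssim m_{UU'}.\tag{13}$$

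Now $\rho_V=f-\log\sum_vp_Ve^f$. Lemma 1(b) gives
$$[\delta_U\rho_V]\lesssim b_{UV}+\varepsilon_{UV}a_V\lesssim\alpha_{UV}.$$
Lemma 1(c) gives
$$[\delta_{UU'}\rho_V]\lesssim m_{UU'}+\min(\varepsilon_{UV},\varepsilon_{U'V})a_V+\varepsilon_{UV}b_{U'V}+\varepsilon_{U'V}b_{UV}+b_{UV}b_{U'V}.$$
Every term is at most $m_{UU'}$, by (4) and $b_{UV}\le\varepsilon_{UV}$. This proves (12).

Finally, apply Lemma 3 with $\phi_X=e^{-\rho_X}$. By (1), $\mu'(\mathbf Y)=\hat P(\mathbf Y)$. The number of connectors is bounded in terms of $n$, so
$$\mathrm{TV}(\hat P(\mathbf Y),P^s_{\mathbf x}(\mathbf Y))\lesssim\max_{\text{entry edges }Z\to X}\alpha_{ZX}\beta_Z=R.\qquad∎$$

### C.4 Proof of Proposition 1

**Upper bound.** Estimate $P_{\mathbf x}$ by $\prod_{V\in\mathbf V\setminus\mathbf X}\hat p_V$ at $\mathbf X=\mathbf x$. By (13), $\mathrm{TV}(\hat p_V,p_V)\lesssim a_V$ at every value of the parents. By (2), changing one parent $U$ moves $p_V$ by at most $\varepsilon_{UV}$ in total variation.

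Couple the estimated and true distributions optimally, one variable at a time. The probability $\zeta_V$ of a disagreement at $V$ satisfies
$$\zeta_V\lesssim a_V+\sum_{U\in \mathit{Pa}(V)\setminus\mathbf X}\varepsilon_{UV}\zeta_U.$$
Iterating gives $\sum_{Y\in\mathbf Y}\zeta_Y\lesssim R^{\mathrm{pop}}$. The triangle inequality then bounds the ambiguity.

**Lower bound.** Let $Z$ and $Y$ attain $R^{\mathrm{pop}}>0$. Use the type A models of C.2 with two changes. The ladder is an optimal directed path from $Z$ to $S$, with $\nu_0=a_Z$. The connector is an optimal directed path from $Z$ to $Y$ in $\mathcal H$.

The checks of admissibility and of equality of $P(\mathbf V,S=1)$ are unchanged. In the population, the mean of $z$ is $0$ in $\mathcal M_1$ and $\theta_0$ in $\mathcal M_2$. The barred mechanisms after $Z$ agree in the two models. The interventional means of $\bar y$ therefore differ by
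$$\theta_0\,10^{-t}\pi(Z,Y)\ge10^{-2n}R^{\mathrm{pop}},$$
and the total variation distance is at least half of this. ∎
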